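# FINITE-SAMPLE VALID TESTS WITH NEARLY OPTIMAL LOCAL POWER FOR NONPARAMETRIC PANEL COUNT REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We construct randomized tests of no covariate effect and of linearity in the nonparametric proportional mean model for panel count data. Their size is at most the nominal level for every sample size, visit schedule, monotone baseline and within-subject dependence. The hypothesis that events are independent of the covariate and the visits needs no moment condition. Hypotheses on the mean need a known tail bound and a known range for the slope. Power is studied for one covariate, under regularity conditions that include a bounded number of visits, overlapping visit distributions, a smooth baseline and a nonsingular covariance of the counts. For any prescribed set of local alternatives that is well approximated by splines, the worst-case power asymptotically matches that of the best test, up to an arbitrarily small loss in power and in relative sample size. This gives sharp detection constants over periodic Sobolev classes of order greater than one, with known or unknown smoothness. The main tool is a theorem that any test of a Gaussian mean vector can be imitated, with the same small loss, by a number of one-dimensional bets that does not depend on the dimension.

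*Key words and phrases:* Adaptive testing, betting, covariate-dependent visits, linearity, minimax testing, sample splitting.

## 1. Introduction

Panel count data arise when a recurrent event is followed through occasional visits, so that only the cumulative count at each visit is known. The schedule differs between subjects and may depend on the covariate under study. In the childhood wheezing study analyzed by Zhao et al. (2019), the questions were whether interleukin 5 affects the number of wheezing episodes and whether its effect is linear.

Estimation for such data is well developed; see Sun and Kalbfleisch (1995), Wellner and Zhang (2000, 2007) and Lu, Zhang and Huang (2009). Tests comparing groups were given by Zhang (2006) and Balakrishnan and Zhao (2009), and by Zhao and Sun (2011) for unequal visit processes. These tests rest on large-sample approximations. Permuting the covariate is not valid in general when the visits depend on it (Fay and Shih (2012)).

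Zhao et al. (2019) let the covariate effect be an unknown curve, and tested for no effect with the sample average of its spline estimate. At nominal level 0.05 they reported rejection rates of 0.116 and 0.086. Their statistic measures one linear functional of the curve, and they left a test of linearity open. This raises the question of whether a test can guarantee its level, whatever the baseline, dependence and schedule, and still be as sensitive as any other test.

Earlier work treats parts of this question. Conditional independence cannot be tested without restrictions (Shah and Peters (2020)). The closest finite-sample result is that of Hore et al. (2025), who use stochastic monotonicity and swaps within matched pairs. To our knowledge, no sharp minimax property is known for their test, and it does not address linearity. Romano and Wolf (2000) combined finite-sample validity with efficiency for a bounded mean. Sharp and adaptive detection boundaries are known in Gaussian white noise (Ermakov (1990); Spokoiny (1996); Ingster and Suslina (2003)). Asymptotic equivalence carries white noise results to regression with a specified response law (Grama and Nussbaum (1998); Jirak, Meister and Rohde (2026)). Tests that learn a direction on one part of the sample and check it on another can attain optimal rates (Kim and Ramdas (2024); Lundborg et al. (2024)), but the split typically costs a constant factor.

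In this article we show that, under the conditions of Section 3, a guaranteed level costs arbitrarily little local power. The result holds for an arbitrary prescribed set of local alternatives admitting a spline approximation. It covers single directions, thresholds and broken lines with unknown change point, and smoothness classes. The competing test may know the true null law and need only be valid at that law.

The proof rests on a statement about the Gaussian shift model (Theorem 2). Every test in that model can be imitated, uniformly over all mean vectors, by a dimension-free number of bets on linear statistics. For panel counts, monotonicity of the baseline allows each such bet to be made valid in finite samples at a vanishing cost.

Section 2 describes the model and the tests, and Section 3 states their properties. Section 4 applies the results to smooth alternatives. Section 5 discusses limitations. Proofs are in the Supplementary Materials at the end of the paper.

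## 2. Model and Tests

Subject $i=1,\ldots,n$ has a counting process $\mathbb N_i$, a covariate $Z_i\in[0,1]$, and visit times $T_{i1}<\cdots<T_{iK_i}$ in a window $[\sigma,\tau]$. Write $D_i=(Z_i,K_i,T_i)$ and $\mathcal D=(D_1,\ldots,D_n)$. Subjects are independent given the design $\mathcal D$, and $n\ge2$. The model is

$$E\{\mathbb N_i(T_{ij})\mid\mathcal D\}=\Lambda(T_{ij})\exp\{\beta(Z_i)\},\tag{2.1}$$

where $\Lambda\ge0$ is nondecreasing and $\beta$ is determined up to a constant.

Fix $M>2$. Take $\Theta=\{0\}$ to test for no effect, and $\Theta=[-M,M]$ to test linearity. Let $\mathcal L$ be the space of constant functions in the first case and of affine functions in the second. We consider two hypotheses.

$H_{\rm ind}$: the processes $\mathbb N_i$ are identically distributed and independent of $\mathcal D$.

$H_\Theta$: model (2.1) holds with $\beta(z)=\vartheta z$ for some $\vartheta\in\Theta$, and

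$$E[\exp\{\mathbb N_i(T_{iK_i})/M\}\mid\mathcal D]\le M.\tag{2.2}$$

Some tail restriction is unavoidable in $H_\Theta$, by the argument of Bahadur and Savage (1956). Given (2.1) with $e^\beta\le C$, add to $\mathbb N_i$, with probability $x$, a Poisson process with mean $x^{-1}(C-e^{\beta(Z_i)})\Lambda$. This removes the effect on the mean and changes the law of the data by at most $nx$ in total variation.

A *betting rule* in $\mathbb R^p$ consists of an integer $m$, a number $\kappa\in(0,1)$, durations $\Delta_1,\ldots,\Delta_{m+2}>0$, and vectors $v_l\in\mathbb R^p$ with $|v_l|\le1$. Each $v_l$ is a possibly randomized function of earlier observations $G_1,\ldots,G_{l-1}\in\mathbb R^p$. If bet $l$ returns $F_l$, the final wealth is

$$\mathcal E(F)=(1-\kappa)F_1\cdots F_m+\kappa F_{m+2}.$$

Stage $m+1$ serves only to choose the last direction.

Fix a level $\alpha\in(0,1)$, constants $\gamma\in(0,1/10)$ and $\eta>0$, and $n'>0$ with $n'\sum_l\Delta_l<n$. Form disjoint blocks $B_l$ of $n_l=\lfloor\Delta_ln'\rfloor$ subjects. The remaining subjects are the pilot sample. Put

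$$L=\lceil\log^2n\rceil,\qquad Y_{ij}=\min\{\mathbb N_i(T_{ij}),L\},\qquad s_n=M^2e^{-L/M}.$$

The test has four steps.

*Step 1: pilot estimates.* Cut $[\sigma,\tau]$ into $\lceil n^{1/3}\rceil+2$ equal intervals and $[0,1]$ into $\lceil\log n\rceil+2$ equal intervals. Let $d$ be the number of product cells $Q$, and $n_{iQ}$ the number of $j$ with $(T_{ij},Z_i)\in Q$. Let $\mathcal C$ be the set of pairs $(\vartheta,\Lambda)$, with $\vartheta\in\Theta$ and $\Lambda\ge0$ nondecreasing, such that in every cell

$$\Big|\sum_{(T_{ij},Z_i)\in Q}\{Y_{ij}-\Lambda(T_{ij})e^{\vartheta Z_i}\}\Big|\le L\Big\{\frac12\log\frac{2nd}{\alpha}\sum_in_{iQ}^2\Big\}^{1/2}+s_n\sum_in_{iQ}.\tag{2.3}$$

The sums run over the pilot sample. If $\mathcal C$ is empty, reject.

Otherwise choose a member, with slope $\hat\vartheta$. Let $\mathcal T$ be the time window with its first and last intervals removed. Let $\hat\Lambda$ interpolate the chosen baseline linearly between the grid points of $\mathcal T$, and extend it by constants. Put $\hat\mu_{ij}=\hat\Lambda(T_{ij})e^{\hat\vartheta Z_i}$ and $e_i=Y_i-\hat\mu_i$.

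To estimate the covariance at a design point $D$, average $e_ie_i^{\mathrm T}$ over pilot subjects with the same $K$ and with $(Z,T)$ in the same cell of a grid of mesh $1/\log n$. Clip the eigenvalues to $[1/M,M]$ and call the result $\hat\Sigma(D)$. Use the identity for empty cells.

*Step 2: block regressions.* Discard visits outside $\mathcal T$, with the corresponding rows and columns of $\hat\Sigma_i=\hat\Sigma(D_i)$. Let $k=\lceil n^{1/2-\gamma}\rceil$. Let $\mathbb S$ be the space of functions that are linear on each of $k$ equal subintervals of $[0,1]$ and orthogonal to $\mathcal L$. Identify it with $\mathbb R^p$ through an $L_2$-orthonormal basis. In block $B_l$, minimize

$$\sum_{i\in B_l}(e_i-\hat u_i)^{\mathrm T}\hat\Sigma_i^{-1}(e_i-\hat u_i),\qquad\hat u_{ij}(b,g)=\hat\mu_{ij}\{b(Z_i)+aZ_i+\lambda(T_{ij})\},\tag{2.4}$$

over $b\in\mathbb S$ and $g=(a,\lambda)$. Here $\lambda$ is constant on each of $q$ equal subintervals of $\mathcal T$, and $a=0$ when $\Theta=\{0\}$. The solution is linear in the residuals:

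$$\sqrt{n_l}\,\hat b=\sum_{i\in B_l}W_ie_i.$$

We use two powers of two, $q_1\asymp n^{1/2+\gamma/2}$ and $q_2\asymp n^{3/4}$, and write $W_i^{(1)}$ and $W_i^{(2)}$ for the resulting matrices.

Let $\hat{\mathcal I}$ be the matrix of the form $b\mapsto\min_gn_l^{-1}\sum_{B_l}\hat u_i^{\mathrm T}\hat\Sigma_i^{-1}\hat u_i$. Using $l=1$ and $q=q_1$, let $\tilde V$ be a symmetric rational matrix within $1/n$ of $(1+\eta)\hat{\mathcal I}^{-1}$ in operator norm.

*Step 3: learning directions.* In block $l$, put

$$S_l=\sum_{B_l}W_i^{(1)}e_i,\qquad\hat V_l=\sum_{B_l}W_i^{(1)}e_ie_i^{\mathrm T}W_i^{(1)\mathrm T},\qquad G_l=\tilde V^{-1/2}(S_l+\zeta_l).$$

Here $\zeta_l$ is drawn from $N(0,\tilde V-\hat V_l)$, and is zero if that matrix is not positive semidefinite. A betting rule, whose directions may depend on $\tilde V$, is applied to $G_1,G_2,\ldots$ to produce $v_1,v_2,\ldots$.

*Step 4: betting.* For $i\in B_l$, let $w_i=W_i^{(2)\mathrm T}\tilde V^{-1/2}v_l$. Set all weights in the block to zero if an object above is undefined, or if $\sum_j|w_{ij}|(L+\hat\mu_{ij})>1$ for some $i$. Define

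$$F_l=e^{-c_l}\prod_{i\in B_l}(1+w_i^{\mathrm T}e_i),\qquad c_l=\sup_{(\vartheta,\Lambda)\in\mathcal C}\sum_{i\in B_l}\sum_j\big[w_{ij}\{\Lambda(T_{ij})e^{\vartheta Z_i}-\hat\mu_{ij}\}+s_n|w_{ij}|\big].$$

For a fixed slope, the supremum is a linear program. The test rejects with probability

$$\psi_n=\min\{1,\alpha(1-1/n)\mathcal E(F)\},$$

and $\psi_n=1$ when $\mathcal C$ is empty.

Maximizing over a preliminary confidence set is due to Berger and Boos (1994). Products like $F_l$ are standard in testing by betting (Shafer and Vovk (2001); Waudby-Smith and Ramdas (2024)).

## 3. Finite-Sample and Asymptotic Results

The level needs no regularity conditions.

**Theorem 1.** *For every $n\ge2$, every design and every betting rule, $E(\psi_n\mid\mathcal D)\le\alpha$ under $H_{\rm ind}$ and under $H_\Theta$.*

The next theorem supplies the betting rule. For a test $\varphi:\mathbb R^p\to[0,1]$, write $\mathbb E_\theta\varphi$ for its mean under $N(\theta,I)$.

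**Theorem 2.** *For all $\alpha,\varepsilon\in(0,1)$ there are $m$, $\kappa$ and durations with $\sum_l\Delta_l\le1+\varepsilon$ that have the following property. For every $p$ and every test $\varphi$ on $\mathbb R^p$ with $\mathbb E_0\varphi\le\alpha$, there is a betting rule with these constants such that, for independent $G_l\sim N(\sqrt{\Delta_l}\,\theta,I)$ and $F_l^G=\exp(v_l^{\mathrm T}G_l-|v_l|^2/2)$,*

$$E\min\{1,\alpha\mathcal E(F^G)\}\ge\mathbb E_\theta\varphi-\varepsilon\qquad\text{for all }\theta\in\mathbb R^p.$$

**Remark 1.** Reproducing a test through its conditional expectations is a known idea (Shafer and Vovk (2001); Koning and van Meer (2025)), and the first $m$ bets discretize the drift of Föllmer (1985). The new point is that $m$ depends on neither $p$ nor $\theta$. This matters because nonparametric alternatives have $|\theta|\to\infty$, so an approximation under the null does not carry over to them by contiguity.

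To study power, let the subjects be independent and identically distributed. We take alternatives near a null law $P_0$ that satisfies the following conditions.

C1 We have $K\le M$. The covariate has a density $f$. The law of $(K,T)$ given $Z=z$ has a density with respect to its marginal law. The measure $E\sum_j1\{T_j\in\cdot\}$ has a Lebesgue density on $[\sigma,\tau]$. All three densities lie in $[1/M,M]$.

C2 The conditional means are $\mu_{0j}=\Lambda_0(T_j)e^{\vartheta_0Z}$, with $\vartheta_0\in\Theta$ and $|\vartheta_0|<M$. The baseline is continuously differentiable, with $\Lambda_0$ and $\Lambda_0'$ in $[1/M,M]$. Condition (2.2) holds with right side $M/2$.

C3 The conditional covariance matrix $\Sigma_0(D)$ of the counts has eigenvalues in $[1/M,M]$. For each $K$, it is uniformly continuous on the support of $(Z,T)$.

**Remark 2.** C1 allows the schedule to depend on the covariate in a nonsmooth way. For a Poisson process, C3 requires successive visits to be separated. The test uses $M$ but does not use $P_0$.

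Let $\|\cdot\|$ denote the $L_2$ norm of a function or the operator norm of a matrix. Let $h_k$ be the projection of $h$ on the functions that are linear on each of the $k$ intervals. The admissible local deviations are

$$\mathcal H_n=\{h:\ \|h\|\le n^{-2/5},\ \|h\|_\infty\le n^{-1/5-\gamma},\ \|h-h_k\|\le n^{-1/2-\gamma}\}.$$

For large $n$, this set contains every $h$ with supremum and total variation at most $n^{-2/5}$. It also contains every absolutely continuous $h$ with $\|h\|\le n^{-2/5}$ and $\|h'\|\le n^{-3\gamma}$.

Let $\mathcal P_n(h)$ be the set of laws with the same design distribution as $P_0$ that satisfy (2.1) and (2.2), with $\beta(z)=\vartheta z+h(z)$, $\vartheta\in\Theta$, a $2M$-Lipschitz baseline, and conditional covariance $\Sigma$, where

$$|\vartheta-\vartheta_0|+\|\Lambda-\Lambda_0\|_\infty+\sup_D\|\Sigma(D)-\Sigma_0(D)\|\le1/\log n.$$

Define $u(h,g)$ as in (2.4), with $\mu_0$ in place of $\hat\mu$, all visits retained, and $\lambda\in L_2[\sigma,\tau]$. The information for $h$ in the conditional mean model (compare Chamberlain (1992)) is

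$$\mathcal I(h)=\min_gE\{u(h,g)^{\mathrm T}\Sigma_0^{-1}u(h,g)\}.\tag{3.1}$$

We use the same symbol for the associated bilinear form and operator.

Consider observing a Gaussian process $X(b)$, $b\in L_2[0,1]$, with mean $\sqrt N\,\mathcal I(b,h)$ and covariance $\mathcal I(b,b')$. Let $\mathrm{pow}(N,\mathcal B)$ be the largest worst-case power over $h\in\mathcal B$ among level-$\alpha$ tests of $h=0$ in this experiment.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and any nonempty sets $\mathcal B_n\subset\mathcal H_n$.*

*(a) The constants $n'$ and $\eta$ and the betting rule can be chosen, without reference to $P_0$, so that for every $P_0$ satisfying C1–C3,*

$$\inf_{h\in\mathcal B_n}\inf_{P\in\mathcal P_n(h)}E_P\psi_n\ge\mathrm{pow}\{(1-\varepsilon)n,\mathcal B_n\}-\varepsilon-o(1).$$

*(b) If $P_0$ satisfies C1–C3 and $\psi_n'$ are any tests with $\limsup E_{P_0}\psi_n'\le\alpha$, then*

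$$\inf_{h\in\mathcal B_n}\inf_{P\in\mathcal P_n(h)}E_P\psi_n'\le\mathrm{pow}\{(1+\varepsilon)n,\mathcal B_n\}+o(1).$$

*If the counts under $P_0$ come from a Poisson process, (b) also holds with the infimum restricted to Poisson alternatives.*

**Remark 3.** The test in (a) is valid in finite samples over the whole null hypothesis, while the competitor in (b) need only be asymptotically valid at one law. When the process is Poisson, even a correct Poisson assumption does not improve the bound.

## 4. Application to Smooth Alternatives

Let $z_\alpha=\Phi^{-1}(1-\alpha)$. For one direction $h_0$ of bounded variation and $x>0$,

$$\mathrm{pow}(xn,\{h_0/\sqrt n\})=\Phi\{\sqrt{x\mathcal I(h_0)}-z_\alpha\}.$$

Theorem 3 therefore gives a finite-sample valid test whose power is arbitrarily close to that of the efficient score test.

For smoothness classes, define

$$J(z)=f(z)E(\mu_0^{\mathrm T}\Sigma_0^{-1}\mu_0\mid Z=z),\qquad\mathcal J=\int_0^1J(z)^{-2}dz.$$

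For a mixed Poisson process with frailty mean one and variance $\varsigma^2$, we have $\mu_0^{\mathrm T}\Sigma_0^{-1}\mu_0=\mu_{0K}/(1+\varsigma^2\mu_{0K})$.

Let $\phi_j$ be the nonconstant real trigonometric basis functions on $[0,1]$, with angular frequencies $a_j\sim\pi j$. Put

$$\mathcal W_n(r,R,\rho)=\Big\{h=\sum_j\langle h,\phi_j\rangle\phi_j:\ h\perp\mathcal L,\ \sum_ja_j^{2r}\langle h,\phi_j\rangle^2\le R^2,\ \rho\le\|h\|\le n^{-2/5}\Big\},$$

$$U_n(r,R,\rho)=\frac{\pi(2r+1)}{(4r+1)^{1+1/(2r)}}\,n^2\rho^{4+1/r}R^{-1/r}.$$

Since $\|h'\|\le\|h\|^{1-1/r}R^{1/r}$, these sets lie in $\mathcal H_n$ when $r>1$, $\gamma$ is small and $n$ is large. Zhao et al. (2019) also assume $r>1$.

**Theorem 4.** *Suppose that C1–C3 hold and $J$ is continuous. Let $x,U>0$.*

*(a) If $r>1$ and $R>0$ are fixed and $U_n(r,R,\rho_n)\to U$, then*

$$\mathrm{pow}\{xn,\mathcal W_n(r,R,\rho_n)\}\to\Phi(x\sqrt{U/\mathcal J}-z_\alpha).$$

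*(b) Let $1<r_1<r_2$ and $0<R_1\le R_2$. Let $\mathcal B_n$ be the union of the sets $\mathcal W_n(r,R,\rho)$ over $r\in[r_1,r_2]$ and $R\in[R_1,R_2]$, with $\rho$ solving $U_n(r,R,\rho)=2U\log\log n$. Then $\mathrm{pow}(xn,\mathcal B_n)$ tends to $1$ if $x^2U>\mathcal J$, and to $\alpha$ if $x^2U<\mathcal J$.*

**Remark 4.** Together, Theorems 3 and 4 give the local detection boundary for both no effect and linearity. With unknown smoothness it is $U_n=2\mathcal J\log\log n$, so that

$$\rho\asymp\{n/\sqrt{\log\log n}\}^{-2r/(4r+1)}.$$

If $U>\mathcal J$, a finite-sample valid test has worst-case power tending to one. If $U<\mathcal J$, no test has limiting worst-case power above its level. The factor involving $r$ and the factor $2\log\log n$ are those of the white noise theory (Ermakov (1990); Ingster and Suslina (2003)), whose arguments we adapt. The event and visit processes enter only through $\mathcal J$.

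## 5. Discussion and Conclusions

Unknown dependence and covariate-dependent visits need not inflate the size of a panel count test. At regular laws, guaranteeing the size costs an arbitrarily small amount of local power. Theorem 2 does not involve panel counts, and may be useful in other problems where linear contrasts are easy to calibrate but omnibus statistics are not.

The results have several limitations. The tests are randomized, and the number of blocks given by the proof of Theorem 2 is very large. Theorem 1 covers any simpler rule, but we have not studied power in small samples. The power theorem is local, treats one covariate, and excludes nearly coincident visits through C3. Finally, optimality refers to model (2.1). Further assumptions on a non-Poisson process could increase the information.

## Supplementary Materials

Throughout, $C$ is a constant that may change between occurrences, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. For $0\le\varphi\le1$ and $\xi\sim N(0,I)$, Bessel's inequality for Hermite polynomials gives, in every dimension,

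$$\|\nabla_x^jE\varphi(x+t\xi)\|_{\rm HS}\le\sqrt{j!}\;t^{-j}.\tag{S.1}$$

We also use the fact that a Gaussian shift experiment with a smaller information form can be simulated from one with a larger form, by a linear map and added noise.

### S1. Proof of Theorem 1

Condition on $\mathcal D$. Under either hypothesis there is an admissible pair $(\vartheta,\Lambda)$ with

$$|EY_{ij}-\Lambda(T_{ij})e^{\vartheta Z_i}|\le s_n.$$

Under $H_{\rm ind}$, take $\vartheta=0$ and $\Lambda(t)=E\min\{\mathbb N_1(t),L\}$. Under $H_\Theta$, use (2.2) and $(y-L)_+\le Me^{(y-L)/M}$.

By Hoeffding's inequality, this pair lies in $\mathcal C$ with probability at least $1-\alpha/n$. On that event, condition also on the pilot, the earlier blocks and $v_l$. The factors $1+w_i^{\mathrm T}e_i$ are then independent and nonnegative, so

$$EF_l=e^{-c_l}\prod_{B_l}(1+w_i^{\mathrm T}Ee_i)\le\exp\Big(\sum_{B_l}w_i^{\mathrm T}Ee_i-c_l\Big)\le1.$$

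Thus $\mathcal E(F)$ has conditional mean at most one on that event, and $E\psi_n\le\alpha/n+\alpha(1-1/n)=\alpha$. ∎

### S2. Proof of Theorem 2

The following lemma says that an event that is rare under the null reveals a direction in which the mean is large.

**Lemma 1.** *Let $X\sim N(\theta,I)$ and $X'\sim N(t\theta,I)$ be independent, with $t>0$ known. Let $A$ have probability at most $\varrho$ under $N(0,I)$. There is a randomized unit vector $v=v(X,X')$ such that, for all $\theta$ and all $a,y>0$,*

$$P(X\in A,\ v^{\mathrm T}\theta<a)\le\varrho e^{3y^2/2}+e^{-y^2/2}+\frac{2e^{ta+2}}{t^2y^2}.$$

*Proof.* Adding an independent Brownian bridge to $sX$ gives a Brownian motion $X_s$, $0\le s\le1$, with drift $\theta$ and $X_1=X$. Put $H(s,x)=P(x+\sqrt{1-s}\,\xi\in A)$. Let $\nu_s$ be the unit vector along $\nabla H(s,X_s)$, or a fixed unit vector if the gradient vanishes. With $g_s=\nu_s^{\mathrm T}\theta$, Itô's formula gives

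$$dH(s,X_s)=|\nabla H|\,(dB_s+g_s\,ds)$$

for a scalar Brownian motion $B$. Also $H(s,X_s)\to1_A(X)$ as $s\to1$. This holds for $\theta=0$ by martingale convergence, and for other $\theta$ by equivalence of the path laws.

Let $R_s=\exp\{-\int_0^sg^+dB-\frac12\int_0^s(g^+)^2\}$ and $\Gamma=\int_0^1(g_s^+)^2ds$. The drift of $HR$ is $R|\nabla H|(g-g^+)\le0$. Hence $HR$ is a nonnegative supermartingale, and $E\{1_A(X)R_1\}\le\varrho$.

The exponential martingale inequality gives $P(\Gamma\le y^2,\int_0^1g^+dB>y^2)\le e^{-y^2/2}$. On the rest of $\{\Gamma\le y^2\}$ we have $R_1\ge e^{-3y^2/2}$. Therefore

$$P(X\in A,\Gamma\le y^2)\le\varrho e^{3y^2/2}+e^{-y^2/2}.$$

Now draw $s$ with density proportional to $\exp(\nu_s^{\mathrm T}X')$, and set $v=\nu_s$. Condition on the path and write $X'=t\theta+\xi$. Let $\bar\nu$ be the average of $\nu_s$ with weights proportional to $e^{tg_s}$. By Jensen's inequality,

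$$\int_0^1e^{\nu_s^{\mathrm T}X'}ds\ge e^{\bar\nu^{\mathrm T}\xi}\int_0^1e^{tg_s}ds\ge e^{\bar\nu^{\mathrm T}\xi}\,t^2\Gamma/2.$$

On $\{\Gamma>y^2\}$, the conditional probability of drawing an $s$ with $g_s<a$ is thus at most

$$\frac{2e^{ta}}{t^2y^2}\int_0^1Ee^{(\nu_s-\bar\nu)^{\mathrm T}\xi}ds\le\frac{2e^{ta+2}}{t^2y^2}.\qquad∎$$

To prove the theorem, fix a small $\kappa\le\varepsilon/3$ and put $t_0=1+\kappa$. Take $\Delta_l=t_0/m$ for $l\le m$, and $\Delta_{m+1}=\Delta_{m+2}=\kappa$. Let

$$X_l=(mt_0)^{-1/2}\sum_{j\le l}G_j,\qquad s_l=\frac{l}{mt_0},\qquad H(s,x)=\kappa+E\varphi(x+\sqrt{1-s}\,\xi).$$

Since $X_m\sim N(\theta,I/t_0)$,

$$EH(s_m,X_m)=\kappa+\mathbb E_\theta\varphi,\qquad H(0,0)\le\kappa+\alpha.\tag{S.2}$$

For $l\le m$, take $v_l=(mt_0)^{-1/2}\nabla\log H(s_{l-1},X_{l-1})$. On $[0,s_m]$, we have $H\ge\kappa$, and (S.1) bounds the first two derivatives of $H$ by a constant $C_\kappa$. So $|v_l|\le1$ once $m$ is large.

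Under $\theta=0$, the $X_l$ are the values of a Brownian motion $\mathbb B$ at the times $s_l$. With $\omega_s=\nabla\log H(s,\mathbb B_s)$,

$$\log\frac{H(s_m,X_m)}{H(0,0)}=\int_0^{s_m}\omega_s^{\mathrm T}d\mathbb B_s-\frac12\int_0^{s_m}|\omega_s|^2ds.$$

Both $H(s,\mathbb B_s)$ and $\nabla H(s,\mathbb B_s)$ are martingales. The Itô isometry and (S.1) therefore give $E|\omega_s-\omega_{s'}|^2\le C_\kappa|s-s'|$. The sum $\sum_{l\le m}\log F_l^G$ is the left-endpoint approximation to the right side above, so its $L_1$ error is at most $C_\kappa m^{-1/2}$. Hence the event

$$\mathcal A=\{F_1^G\cdots F_m^G<e^{-\kappa}H(s_m,X_m)/H(0,0)\}$$

has null probability at most $\varrho^2$, where $\varrho=C_\kappa m^{-1/4}$.

The statistic $X_m$ is sufficient for $\theta$ in the first $m$ observations. So the set $A=\{x:P(\mathcal A\mid X_m=x)>\varrho\}$ does not depend on $\theta$. Under the null, $P(X_m\in A)\le\varrho$. Under every $\theta$, $P(\mathcal A,X_m\notin A)\le\varrho$.

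Choose $a$ so large that $v_{m+2}^{\mathrm T}\theta\ge a$ and $|v_{m+2}|=1$ imply $\alpha\kappa F_{m+2}^G\ge1$ with conditional probability at least $1-\kappa$. Obtain $v_{m+2}$ by applying Lemma 1 to $\sqrt{t_0}X_m$ and $G_{m+1}$. Taking first $y$ and then $m$ large gives $\varrho\le\kappa$ and

$$P(X_m\in A,\ v_{m+2}^{\mathrm T}\theta<a)\le\kappa\qquad\text{for all }\theta.$$

These choices depend only on $\alpha$ and $\kappa$.

Outside an event of probability $3\kappa$, either $\mathcal A$ fails or $\alpha\kappa F^G_{m+2}\ge1$. In both cases

$$\min\{1,\alpha\mathcal E(F^G)\}\ge\frac{\alpha(1-\kappa)e^{-\kappa}}{\alpha+\kappa}\{H(s_m,X_m)-\kappa\}.$$

Take expectations, use (S.2), and choose $\kappa$ small. ∎

### S3. Lemmas for Theorem 3(a)

Fix arbitrary sequences $h\in\mathcal H_n$ and $P\in\mathcal P_n(h)$, with parameters $(\vartheta,\Lambda)$. The pilot and each block contain a fixed positive fraction of the subjects. By (2.2), truncation at $L$ changes conditional means and covariances by less than any negative power of $n$. Put $\delta=n^{-1/3}\log^3n$.

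**Lemma 2.** *With probability tending to one, every $(\vartheta',\Lambda')\in\mathcal C$ satisfies*

$$|\vartheta'-\vartheta|+\sup_{\mathcal T}|\Lambda'-\Lambda|\le C\delta.$$

*On the same event, if $\mathcal C$ is nonempty, then $\hat\Lambda$ is $C\log^3n$-Lipschitz, $\sup_D|E(Y\mid D)-\hat\mu|\le Cn^{-1/5}$, and*

$$\sup_zE\{\|\hat\Sigma(D)-\Sigma_0(D)\|\mid Z=z\}=o(1),$$

*where the expectation is over a new design point.*

In this section a prime on $\vartheta$ or $\Lambda$ marks a member of $\mathcal C$.

*Proof.* Write $\mathrm{av}_Q$ for an average over pilot visits in $Q$. By C1 and Bernstein's inequality, with probability tending to one every cell contains of order $n^{2/3}/\log n$ visits, and $\mathrm{av}_Q|h(Z)|\le C\delta$. Hoeffding's inequality and (2.3) then give, uniformly over $Q$ and $\mathcal C$,

$$\mathrm{av}_Q\{\Lambda'(T)e^{\vartheta'Z}\}=\mathrm{av}_Q\{\Lambda(T)e^{\vartheta Z}\}+O(\delta).\tag{S.3}$$

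Applied in the last time interval, this bounds $\Lambda'$ on $\mathcal T$. By monotonicity, $\Lambda'$ oscillates by at most $Cn^{-1/3}$ on some time interval. Over that interval, (S.3) shows that

$$\log\mathrm{av}_Qe^{\vartheta'Z}-\log\mathrm{av}_Qe^{\vartheta Z}$$

is constant across covariate intervals, up to $O(\delta)$. This quantity equals $(\vartheta'-\vartheta)z_Q$ for some $z_Q$ in the covariate interval of $Q$. Comparing the first and last intervals gives $|\vartheta'-\vartheta|\le C\delta$.

By (S.3) again, in every time interval some weighted average of $\Lambda'$ is within $C\delta$ of $\Lambda$. Each value of $\Lambda'$ on $\mathcal T$ lies between the averages for the neighboring intervals. This proves the first claim. The claims on $\hat\Lambda$ and $\hat\mu$ follow.

For $\hat\Sigma$, the number of cells is at most a power of $\log n$. By C3 and Hoeffding's inequality, it is uniformly consistent on cells whose $(K,T)$ part has marginal probability at least $n^{-1/2}$. By C1, the other cells have total conditional probability $o(1)$ given any $z$. ∎

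Let $\mathcal F_0$ be generated by the design and the pilot counts. For subjects in the blocks, put $\bar e_i=E(e_i\mid\mathcal F_0)$. Let $b_h$ be the projection of $h$ on $\mathbb S$, and let $\mathcal I_{\mathbb S}$ be the matrix of (3.1) on $\mathbb S$. Discarded visits are given zero columns in $W_i$.

**Lemma 3.** *On an $\mathcal F_0$-event of probability tending to one, either $\mathcal C$ is empty or the following hold in each block, for both values of $q$.*

*(i) $\|\sum W_iW_i^{\mathrm T}\|\le C$ and $\max_i\|W_i\|^2\le Cq/n$.*

*(ii) The matrices $\hat{\mathcal I}-\mathcal I_{\mathbb S}$, $\ \sum W_i\Sigma_0(D_i)W_i^{\mathrm T}-\mathcal I_{\mathbb S}^{-1}$ and $\sum(W_i^{(1)}-W_i^{(2)})(W_i^{(1)}-W_i^{(2)})^{\mathrm T}$ are $o(1)$ in operator norm.*

*(iii) $|\sum W_i\bar e_i-\sqrt{n_l}\,b_h|=o(1)$.*

*(iv) $\sup_{\mathcal C}|\sum W_i^{(2)}\{\Lambda'(T_i)e^{\vartheta'Z_i}-\hat\mu_i\}|=o(1)$.*

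*Proof.* By C1–C3, for $b\perp\mathcal L$,

$$E\{u(b,g)^{\mathrm T}\Sigma_0^{-1}u(b,g)\}\asymp\iint\{b(z)+az+\lambda(t)\}^2dz\,dt\asymp\|b\|^2+\|g\|^2.\tag{S.4}$$

The cross term between $b$ and $\lambda$ has a bounded integral kernel. Hence the minimizer $g^*(b)$ in (3.1) is a compact linear function of $b$. It follows that

$$\mathcal I(b)\asymp\|b\|^2\ \text{ on }\mathcal L^\perp,\qquad\mathcal I=J-\text{a compact operator},\tag{S.5}$$

where $J$ acts by multiplication.

Condition on a pilot satisfying Lemma 2. Equivalence (S.4) also holds for the population version of the form in (2.4), with time restricted to $\mathcal T$. On the sieve, each subject contributes a positive semidefinite matrix of norm at most $Cq$, whose mean has norm at most $C$. For independent matrices with these bounds and dimension at most $Cn$, the matrix Bernstein inequality (Tropp (2012)) puts the block average within $O_P(\sqrt{q\log n/n})=o_P(1)$ of its mean. Thus the empirical form also satisfies (S.4).

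Let $\hat g(b)$ minimize the empirical form for fixed $b$. The normal equations give

$$W_i^{\mathrm T}x=n_l^{-1/2}\hat\Sigma_i^{-1}\hat u_i\{b,\hat g(b)\},\qquad b=\hat{\mathcal I}^{-1}x.\tag{S.6}$$

Sieve functions have supremum at most $C\sqrt q$ times their $L_2$ norm. This proves (i).

For (ii), let $\Xi=\mathrm{diag}(\mu_0)\Sigma_0^{-1}\mathrm{diag}(\mu_0)$. Let $\hat\Xi$ be its estimated version, padded with zeros for discarded visits. It is bounded, and $\sup_zE(\|\hat\Xi-\Xi\|\mid Z=z)\to0$. Let $x(b)$ have entries $b(Z)+aZ+\lambda(T_j)$, with $(a,\lambda)=g^*(b)$. Then

$$\sup_{\|b\|\le1}E|(\hat\Xi-\Xi)x(b)|^2\to0.$$

For the term $b(Z)$, this follows by conditioning on $Z$. For the other terms, it follows because a compact subset of $L_2$ has uniformly integrable squares.

Compactness also allows $g^*(b)$ to be approximated, uniformly over $\|b\|\le1$, by sieve elements whose time component vanishes outside $\mathcal T$. These elements solve the empirical normal equations up to $o_P(1)$. By (S.4),

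$$\sup_{b\in\mathbb S,\|b\|\le1}\|\hat g(b)-g^*(b)\|=o_P(1).$$

This gives the first limit in (ii). The second follows from (S.6) and the same concentration bound, with $\hat\Sigma^{-1}\Sigma_0\hat\Sigma^{-1}$ in place of $\hat\Sigma^{-1}$. The third follows from (S.6) and (S.4), because the two sieves are nested.

For (iii) and (iv), note that $\sum W_i\hat u_i(b,g)=\sqrt{n_l}\,b$ for every sieve element. By (i), it suffices to approximate the relevant mean vectors by some $\hat u_i(b,g)$ with total squared error $o_P(1)$.

Up to truncation, $\bar e_{ij}=\hat\mu_{ij}(e^{x_{ij}}-1)$, where

$$x_{ij}=h(Z_i)+(\vartheta-\hat\vartheta)Z_i+\log(\Lambda/\hat\Lambda)(T_{ij}).$$

Linearize the exponential, replace $h$ by $h_k$, and replace the last term by a step function. The total squared error is

$$O_P\big(n\delta^4+n\|h\|^2\|h\|_\infty^2+n\|h-h_k\|^2+nq^{-2}\log^6n\big)=o_P(1).$$

Since $h_k-b_h\in\mathcal L$ is absorbed by $g$, (iii) follows.

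For (iv), repeat this with $h=0$ and $(\vartheta',\Lambda')$ in place of $(\vartheta,\Lambda)$. The oscillations of $\log\Lambda'$ on the $q_2$ intervals are each at most $C\delta$, and they sum to at most $C$. With probability tending to one, each interval contains at most $Cn/q_2$ visits. The step approximation of $\log\Lambda'$ therefore has total squared error at most $Cn\delta/q_2\to0$, uniformly over $\mathcal C$. ∎

**Lemma 4.** *Let $x_i$ be independent centered vectors in $\mathbb R^p$ whose sum has covariance $V$. Let $\zeta\sim N(0,\Gamma)$ be independent of them, with $\Gamma\succeq tI$. The total variation distance between the law of $\sum x_i+\zeta$ and $N(0,V+\Gamma)$ is at most*

$$C_t\Big(\Big\|\sum Ex_i^{\otimes3}\Big\|_{\rm HS}+\sum E|x_i|^4\Big),$$

*where $C_t$ depends only on $t>0$.*

*Proof.* For a Borel set $A$, let $H(x)=P(x+\zeta\in A)$. Its derivatives are bounded by (S.1). Form $S_s$ by replacing each $x_i$, independently with probability $s$, by a centered Gaussian vector $y_i$ with the same covariance. Let $S_s^{-i}$ omit term $i$. Then

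$$-\frac d{ds}EH(S_s)=\sum_iE\{H(S_s^{-i}+x_i)-H(S_s^{-i}+y_i)\}.$$

In a Taylor expansion, the terms of order at most two cancel. The remainders total at most $C_t\sum E|x_i|^4$. Replacing $S_s^{-i}$ by $S_s$ in the third-order terms adds an error of the same order. What remains is $\frac16\langle E\nabla^3H(S_s),\sum Ex_i^{\otimes3}\rangle$. Apply (S.1) and integrate over $s$. ∎

### S4. Proof of Theorem 3(a)

Take $m$, $\kappa$ and the durations from Theorem 2 with $\varepsilon/4$. Put $n'=(1-\varepsilon/2)n$ and $\eta=\{\varepsilon/(4m+8)\}^2$. For each of the countably many values of $\tilde V$, choose a level-$\alpha$ test $\varphi$ whose worst-case power over

$$\{\theta_h=\sqrt{n'}\,\tilde V^{-1/2}b_h:\ h\in\mathcal B_n\}$$

is within $1/n$ of the best possible. Use the betting rule that Theorem 2 associates with $\varphi$.

If $\mathcal C$ is empty, the test rejects. Otherwise, condition on $\mathcal F_0$ and work on the events of Lemmas 2 and 3. For large $n$, $n'\tilde V^{-1}\succeq(1-\varepsilon)n\mathcal I_{\mathbb S}$. Also $n\mathcal I(h-b_h)\le Cn\|h-h_k\|^2\to0$ uniformly on $\mathcal H_n$. Therefore

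$$\inf_{h\in\mathcal B_n}\mathbb E_{\theta_h}\varphi\ge\mathrm{pow}\{(1-\varepsilon)n,\mathcal B_n\}-o(1).\tag{S.7}$$

*The vectors $G_l$ are nearly Gaussian.* Write $W_i=W_i^{(1)}$, $x_i=W_i(e_i-\bar e_i)$ and $V_l=\mathrm{cov}(S_l)$. By Lemma 3(i),

$$\sum E|x_i|^4\le C\max_i\|W_i\|^2\sum_i\|W_i\|_{\rm HS}^2\le Ckq_1/n\to0.$$

Similarly,

$$\Big\|\sum Ex_i^{\otimes3}\Big\|_{\rm HS}^2\le C\sum_{i,i'}\|W_i^{\mathrm T}W_{i'}\|^3\le C\max_i\|W_i\|^2\Big\|\sum W_iW_i^{\mathrm T}\Big\|_{\rm HS}^2\le Ckq_1/n.$$

The first calculation also gives $E\|\hat V_l-E\hat V_l\|_{\rm HS}^2\to0$. By Lemma 2, $\|E\hat V_l-V_l\|_{\rm HS}\le C\sqrt k\,n^{-2/5}\to0$. By Lemma 3(ii), the eigenvalues of $\tilde V-V_l$ are bounded away from zero.

We may therefore replace $\zeta_l$ by an independent $N(0,\tilde V-V_l)$ vector, at a cost of $o(1)$ in total variation. Lemmas 3(iii) and 4 show that $G_l$ is within $o(1)$ of $N(\sqrt{\Delta_l}\,\theta_h,I)$ in total variation. The $G_l$ are conditionally independent and their number is fixed. With $F^G$ computed from the actual $G_l$, Theorem 2 yields

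$$E\min\{1,\alpha\mathcal E(F^G)\}\ge\mathbb E_{\theta_h}\varphi-\varepsilon/4-o(1).\tag{S.8}$$

*The actual bets return nearly as much.* Condition also on $v_l$, which is independent of the counts in block $l$. By Lemma 3(i), $L\max_i|w_i|\to0$, so the weights are not reset. By Lemma 3(i) and (iv), $c_l=o(1)$.

By Lemma 3(ii) and (iii), the difference

$$\sum w_i^{\mathrm T}e_i-v_l^{\mathrm T}\tilde V^{-1/2}S_l$$

has mean and variance tending to zero. The sum $\sum(w_i^{\mathrm T}e_i)^2$ has mean $|v_l|^2/(1+\eta)+o(1)$ and variance tending to zero. Expanding the logarithm gives

$$\log F_l\ge\log F_l^G-v_l^{\mathrm T}\tilde V^{-1/2}\zeta_l-o_P(1).$$

The term containing $\zeta_l$ is conditionally centered normal, with variance at most $\eta+o_P(1)$. Hence

$$E\psi_n\ge E\min\{1,\alpha\mathcal E(F^G)\}-(m+2)\sqrt\eta-o(1).$$

Combine this with (S.7) and (S.8), and average over $\mathcal F_0$. The sequences $h$ and $P$ were arbitrary, so the bound is uniform. ∎

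### S5. Proof of Theorem 3(b)

Approximate the compact operator $g^*$ by a finite-rank operator $g^\circ$ whose time components are continuously differentiable, keeping $g^\circ=g^*$ on $\mathcal L$. By (S.5), this can be done so that

$$\mathcal I^\circ(h):=E\{u(h,g^\circ h)^{\mathrm T}\Sigma_0^{-1}u(h,g^\circ h)\}\le(1+\varepsilon)\mathcal I(h)\qquad\text{for all }h.$$

With $(a,\lambda)=g^\circ h$, put $\mu_{hj}=\mu_{0j}\exp\{h(Z)+aZ+\lambda(T_j)\}$. For large $n$, C2 shows that $\Lambda_0e^\lambda$ is increasing and $2M$-Lipschitz, and that $\vartheta_0+a\in\Theta$.

Let $\tilde e=Y-E_0(Y\mid D)$ and $\tilde\Sigma=E_0\{\tilde e\,\mathbb N(T)^{\mathrm T}\mid D\}$. The latter differs from $\Sigma_0$ by less than any negative power of $n$. Define

$$dP_h/dP_0=1+\ell_h,\qquad\ell_h=(\mu_h-\mu_0)^{\mathrm T}\tilde\Sigma^{-1}\tilde e.$$

Then $\|\ell_h\|_\infty\le CLn^{-1/5}$, the design law is unchanged, and the conditional mean is exactly $\mu_h$. So $P_h\in\mathcal P_n(h)$ for large $n$. The first two bounds defining $\mathcal H_n$ give, uniformly over $h,\tilde h\in\mathcal H_n$,

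$$E_0\ell_h=0,\qquad E_0\ell_h\ell_{\tilde h}=\mathcal I^\circ(h,\tilde h)+o(1/n),\qquad E_0|\ell_h|^3=o(1/n).\tag{S.9}$$

If $P_0$ is Poisson, take instead the Poisson law with mean $\mu_h$. Its likelihood ratio satisfies

$$E_0\{(1+\ell_h)(1+\ell_{\tilde h})\mid D\}=\exp\{(\mu_h-\mu_0)^{\mathrm T}\Sigma_0^{-1}(\mu_{\tilde h}-\mu_0)\}.$$

By C3 the mean increments are bounded below, so $E_0(|\ell_h|^3\mid D)\le C|\mu_h-\mu_0|^3$. Thus (S.9) holds again.

Relations (S.9) also hold for $\ell_h^G=\exp\{X^\circ(h)-\mathcal I^\circ(h)/2\}-1$, where $X^\circ$ is a centered Gaussian process with covariance $\mathcal I^\circ$. For a finitely supported prior $\Pi$ on $\mathcal B_n$, use independent copies to form

$$R_n=\int\prod_{i\le n}(1+\ell_{h,i})\,d\Pi(h),\qquad R_n^G=\int\prod_{i\le n}(1+\ell^G_{h,i})\,d\Pi(h).$$

The second is the mixture likelihood ratio of the Gaussian experiment with information $n\mathcal I^\circ$.

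We compare them by Lindeberg's method. Let $\Psi$ be smooth on $[0,\infty)$ and constant near zero and near infinity. Uniformly over $x\ge0$ and $y\ge-1$,

$$|\Psi\{x(1+y)\}-\Psi(x)-xy\Psi'(x)-x^2y^2\Psi''(x)/2|\le C|y|^3.$$

Replace the factors of $R_n$ by their Gaussian versions, one subject at a time. At step $i$, the mixture has the form $x(1+y)$. Here $y$ is a convex combination of the $\ell_{h,i}$ or of the $\ell^G_{h,i}$, and neither $x$ nor the weights depend on subject $i$. By (S.9), each step changes the expectation of $\Psi$ by $o(1/n)$. By uniform approximation,

$$\sup_\Pi\sup_{0\le t\le1/\alpha}|E_0\min(R_n,t)-E\min(R_n^G,t)|\to0.\tag{S.10}$$

For every $t\ge0$,

$$\int E_{P_h}\psi_n'\,d\Pi\le tE_0\psi_n'+1-E_0\min(R_n,t).$$

By the Neyman–Pearson lemma, the minimum of $t\alpha+1-E\min(R_n^G,t)$ over $t\in[0,1/\alpha]$ is the best average power in the Gaussian experiment. The level-$\alpha$ tests there form a convex, weak-star compact set. By the minimax theorem, the infimum of this average power over $\Pi$ is the best worst-case power. That power is at most $\mathrm{pow}\{(1+\varepsilon)n,\mathcal B_n\}$, since $\mathcal I^\circ\le(1+\varepsilon)\mathcal I$. Now apply (S.10). ∎

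### S6. Proof of Theorem 4

Take $x=1$; in general, multiply $\mathcal I$ and $J$ by $x$. Given $(r,R,\rho)$, put

$$\nu=(\sqrt{4r+1}\,R/\rho)^{1/r},\qquad\omega_j=\{1-(a_j/\nu)^{2r}\}_+.$$

Riemann sums give

$$\sum\omega_j\sim\frac{2r\nu}{\pi(2r+1)},\qquad\frac{\sum\omega_j^2}{\sum\omega_j}\to\frac{4r}{4r+1},\qquad\frac{\sum\omega_j(a_j/\nu)^{2r}}{\sum\omega_j}\to\frac1{4r+1}.\tag{S.11}$$

Let $\Omega$ be the operator with $\Omega\phi_j=\omega_j\phi_j$ and $\Omega1=0$. For a fixed bounded function $\chi$ acting by multiplication,

$$\mathrm{tr}(\Omega\chi\Omega\chi)\sim\sum\omega_j^2\int\chi^2.\tag{S.12}$$

Indeed, in the complex Fourier basis the trace is $\sum_s|\hat\chi_s|^2\sum_j\omega_j\omega_{j+s}$, and dominated convergence applies. The same argument works when the weights with $a_j<t\nu$ are set to zero, for fixed $t<1$. Adding a compact operator to $\chi$ does not change (S.12), since it is the sum of a finite-rank operator and one of small norm. These limits are uniform for $r$ in a compact interval.

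*Attainability.* Let $V$ be the inverse of $\mathcal I$ on $\mathcal L^\perp$, extended by zero. By (S.5), $V=J^{-1}$ plus a compact operator. The statistics $y_j=X(V\phi_j)/\sqrt n$ have means $\langle h,\phi_j\rangle$ and covariance operator $V/n$.

Let $S=\sum\omega_j(y_j^2-E_0y_j^2)$. Under the null, $S$ is a weighted sum of centered chi-squares with weights $O(1/n)$. By (S.12), its variance satisfies $s^2\sim2n^{-2}\mathcal J\sum\omega_j^2$. Hence $S/s$ is asymptotically standard normal. A Chernoff bound gives

$$P_0(S/s>y)\le\exp\{-(1-o(1))y^2/2\}\qquad\text{for }0<y=o(\sqrt\nu).$$

Under $h\in\mathcal W_n(r,R,\rho)$, two terms are added to $S$. The first is

$$\langle\Omega h,h\rangle\ge\|h\|^2-R^2\nu^{-2r}\ge\frac{4r}{4r+1}\|h\|^2.$$

The second is centered, with standard deviation $O(\|h\|/\sqrt n)=o(\|h\|^2)$. By (S.11), the standardized shift is at least $\{1-o_P(1)\}\sqrt{U_n/\mathcal J}$. This gives the power claimed in (a).

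For (b), fix a small $t>0$. A finite grid of $r$ and a geometric grid of $\nu$ give $O(\log n)$ weight sequences. They can be chosen so that every required sequence is approximated within $t$ in the supremum norm, with $\sum\omega_j^2$ changed by a factor at most $1+t$. Reject when one of the standardized statistics exceeds $\{2(1+t)\log\log n\}^{1/2}$. The size tends to zero. If $U>\mathcal J$ and $t$ is small, the worst-case power tends to one.

*Impossibility.* Since $\mathcal I\le J$ and $J$ is continuous, we may enlarge the information to a trigonometric polynomial $J_1\ge J$, with $\int J_1^{-2}$ arbitrarily close to $\mathcal J$. Choose a trigonometric polynomial $\chi$ with $\int\chi^2=1$ that is nearly proportional to $1/J_1$. Then $\int J_1^2\chi^4$ is arbitrarily close to $1/\mathcal J$.

With independent standard normal $\xi_j$, consider the prior

$$h=\chi\sum_{a_j\ge t\nu}\Big(\frac{\rho^2\omega_j}{\sum_i\omega_i}\Big)^{1/2}\xi_j\phi_j,$$

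conditioned on $h\perp\mathcal L$. Conditioning lowers the covariance by an operator of rank at most two, which does not affect the limits below. Compute the weights with a slightly larger $\rho$ and a slightly smaller $R$, and take $t$ small. Multiplication by $\chi$ shifts frequencies by bounded amounts. So (S.11) and Chebyshev's inequality show that the prior mass of $\mathcal W_n(r,R,\rho)$ tends to one.

Let $\Gamma$ be the prior covariance, and let $d_j$ be the eigenvalues of $nJ_1^{1/2}\Gamma J_1^{1/2}$. Then $\max d_j\le Cn\rho^2/\nu\to0$. By (S.11) and (S.12), the ratio of $\bar u^2:=\frac12\sum d_j^2$ to $U_n/\mathcal J$ can be made arbitrarily close to one. Under the null, the mixture likelihood ratio $\mathcal R$ satisfies

$$\log\mathcal R\overset{d}{=}\frac12\sum_j\Big\{\frac{d_j\xi_j^2}{1+d_j}-\log(1+d_j)\Big\}.$$

In (a), this is asymptotically $N(-\bar u^2/2,\bar u^2)$. The Neyman–Pearson lemma bounds the power by $\Phi(\bar u-z_\alpha)+o(1)$, which completes (a).

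In (b), $\log\nu\sim2\log n/(4r+1)$, and $\nu$ is continuous in $r$. We can therefore choose $N\asymp\log n$ values of $r$ whose successive cutoffs have ratio at least $2/t$. For large $n$, the frequency bands of the corresponding priors are orthogonal with respect to $J_1$. Their likelihood ratios $\mathcal R_1,\ldots,\mathcal R_N$ are then independent under the null.

If $U<\mathcal J$, we can arrange that $\bar u^2\le2c\log N$ for all these priors, with $c<1$. Fix $1<b<\min(2,1/c)$. The last display gives

$$\log E_0\mathcal R_i^b=\{1+o(1)\}\,b(b-1)\bar u^2/2.$$

For independent centered variables and $1\le b\le2$, the inequality of von Bahr and Esseen (1965) states that $E|\sum x_i|^b\le2\sum E|x_i|^b$. It follows that

$$E_0\Big|N^{-1}\sum_i\mathcal R_i-1\Big|^b\le CN^{(b-1)(bc-1)+o(1)}\to0.$$

The average of the $N$ mixtures thus converges to the null in total variation, and the best worst-case power tends to $\alpha$. ∎
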